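# A short proof of approximability for high-dimensional online decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldberg showed that online decision problems with at most $K$ active actions admit a polynomial-time approximation scheme, given only a simulator of an arbitrary path-dependent state process. Their proof nests $K$ optimal stopping solvers, each built on a series expansion and an error analysis of nested simulation. The exponent of the resulting runtime is a tower of height $K$. We give an elementary proof that needs none of these ingredients. Each history receives a random index with finitely many levels. A one-step inequality shows that the associated greedy policy is near-optimal. The index can be sampled exactly by a recursion whose depth does not depend on the horizon. We recover both the value theorem and the policy theorem under the original assumptions, and the exponent falls to $O(K^2/(\alpha\epsilon))$, where $\epsilon$ is the accuracy and $\alpha$ is the boundedness constant of the model.

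**Key words:** online decision-making, limited moves, curse of dimensionality, index policies, simulation, PTAS

## 1. Introduction

Suppose that a decision-maker (DM) watches a random process for $T$ periods and may intervene at most $K$ times, choosing among $M$ actions each time. Her reward may depend on everything she has seen and done.

**Example 1 (Repricing).** A producer follows the costs of many inputs and may revise its price twice a year.

**Example 2 (Swing rights).** The holder of an energy contract may alter the delivered volume on a few days of her choice.

Dynamic programming by simulation handles such problems with $T$ nested conditional expectations, at a cost exponential in $T$. In *A new approach to high-dimensional online decision-making* (hereafter CG), Chen and Goldberg proved that this cost can be avoided. For fixed $K$ and fixed accuracy, polynomially many simulator calls suffice both to estimate the optimal value and to act near-optimally.

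Their argument has four layers. It reduces the problem to nested optimal stopping problems. It expands each stopping value in a series, whose convergence rate and stopping rule come from Goldberg and Chen (2018). It estimates the terms by nested simulation with shrinking tolerances. Finally, it propagates those tolerances through the $K$ stopping problems. Is there a more direct reason for the theorem?

We give one. Rescale the rewards to $[0,n]$, and write an approximate value function as the expected maximum of *indices* along a passive continuation of the current history. Round the indices of nonterminal histories to integers. This has two effects.

- The rounding costs one unit per intervention and nothing in passive periods. Hence $n$ need not grow with $T$.
- Whether an index reaches level $\ell$ depends on the indices along passive continuations only through those *strictly above* $\ell$. Each recursive call therefore raises the level or spends an intervention, and the recursion has depth about $Kn$.

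### 1.1. Main contributions

- **A short, self-contained proof.** The only outside result we use is Hoeffding's inequality, applied once at the end. Sampling noise is part of the definition of the index, so inner simulations are exact draws from a specified law. There are no tolerances or failure probabilities to pass between levels, and one sample size serves throughout.
- **A stronger bound.** The tower in the exponent of CG is replaced by $O(K^2/(\alpha\epsilon))$. The cost of confidence $1-\delta$ becomes linear in $\log(1/\delta)$. The algorithms need not know the scale of the rewards.

### 1.2. Literature review

The closest work is CG; see also Chen (2021). Theirs is the only earlier proof of the limited-move theorem that we know. The stopping method behind it is due to Goldberg and Chen (2018), published as Chen and Goldberg (2026). AmaniHamedani et al. (2026) also analyze a recursive estimator for optimal stopping, with an accuracy guarantee at each level of nesting.

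The index comes from a different literature. It is a rounded, empirical version of the process in the running-supremum representations of Bank and Föllmer (2003), Bank and El Karoui (2004), and El Karoui and Meziou (2008, Theorem 2.7). These are related to the index of Gittins (1979) and the retirement formulation of Whittle (1980). Computing indices from the largest downward is the idea of Varaiya et al. (1985). We borrow these ideas but use none of the theorems. What we add is that rounding bounds the depth of simulation, and that the empirical index itself satisfies approximate Bellman inequalities.

Recursive sampling from the current state appears in Kearns et al. (2002), with a cost exponential in the horizon. Evaluating only the needed part of a huge random computation is a standard device in local algorithms (Nguyen and Onak 2008). Cetin et al. (2025) and Zhang and Jaillet (2025) apply that device to gradient methods. The former treat packing problems with additive error $\epsilon T$, and the latter treat convex multistage programs.

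### 1.3. Organization

Section 2 gives the model and Section 3 defines the index. Section 4 contains the algorithms and the main results, which Section 5 derives from three lemmas. Section 6 concludes, and Section 7 supplies all remaining proofs.

## 2. Model

### 2.1. Formal model description

We use the model of CG. An exogenous process $x_0,\dots,x_T$ takes values in $\mathbb R^d$, with $x_0$ fixed, $T\ge1$, and an otherwise arbitrary law. Write $x_{[t]}=(x_0,\dots,x_t)$. After seeing $x_{[t]}$, the DM selects an action $a_t$. Here $a_0\in\mathcal A_0$, and $a_t\in\mathcal A_t\cup\{p^*\}$ for $t\ge1$, where $p^*$ is the passive action. The total reward is
$$R=\sum_{t=1}^T r_t(a_{[t]},x_{[t]}),$$
with measurable functions $r_t$. Let $\mathrm{OPT}$ be the supremum of $E[R]$ over feasible nonanticipating policies. Allowing independent randomization does not change this supremum.

### 2.2. Assumptions

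**Assumption 1 (Limited moves).** An action sequence is feasible if at most $K$ of $a_1,\dots,a_T$ differ from $p^*$, where $K\ge1$.

**Assumption 2 (Simulator).** Given $(a_{[t]},x_{[t]})$, a simulator returns $r_t(a_{[t]},x_{[t]})$ and, if $t<T$, a fresh draw of $x_{t+1}$ conditional on $x_{[t]}$. One call takes time $C\ge1$.

**Assumption 3 (Regularity).** Each $\mathcal A_t$ has $M$ elements. For some $\alpha\in(0,1)$, every action sequence satisfies $0\le R\le\mathcal L:=\mathrm{OPT}/\alpha<\infty$ almost surely.

As in CG, the algorithms know $\alpha$. They are not given $\mathcal L$. As in Goldberg and Chen (2018), arithmetic steps and comparisons take unit time, and memory access is free. An *operation* is one such step or one simulator call.

### 2.3. Additional notation

We write $\vee$ for maximum and $\wedge$ for minimum, and set $\max\emptyset=0$.

A *history* at time $t\le T$ is a pair $h=(a_{[t-1]},x_{[t]})$ that respects Assumption 1. Its set of feasible actions is $A(h)$. A *terminal* history is a pair $(a_{[T]},x_{[T]})$, which we place at time $T+1$.

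Every nonterminal history has a *default* action $p$. This is $p^*$ at times $t\ge1$, and an arbitrary fixed element of $\mathcal A_0$ at time $0$. Any other action is a *move*, so a feasible sequence contains at most $K+1$ moves. For a history $h$ at time $t\ge1$, let $k(h)\le K$ be the unused part of the budget in Assumption 1.

A *rollout of $(h,a)$* is obtained by playing $a$ at $h$, playing the default thereafter, and simulating the states. It consists of all the resulting histories strictly after $h$, including the terminal one.

## 3. Theory and preliminaries

Fix an integer $n\ge2$ and a measurable payoff $F$ on terminal histories with values in $[0,n]$. Later $F$ will be a rescaled reward. Put
$$D=2nMT,\qquad m=D^3.$$

### 3.1. A random index

Suppose that staying passive were worth $E[Y]$, and that the best move were worth $Z$. The index is the highest floor $\ell$ that can be placed under $Y$ while keeping $E[\ell\vee Y]\le Z$. We restrict $\ell$ to integers and replace expectations by sample means.

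**Definition 1.** The laws of the *index* $I(h)$ and the *score* $Y(h,a)$, both in $[0,n]$, are defined backward in time. For terminal $h$, let $I(h)=F(h)$. For nonterminal $h$, proceed as follows.

- To draw $Y(h,a)$, draw a rollout of $(h,a)$. Given the rollout, draw an independent index at each of its histories, and take the largest.
- To draw $I(h)$, draw $m$ copies $Y_{a,1},\dots,Y_{a,m}$ of $Y(h,a)$ for each $a\in A(h)$, all independent. Form
$$\hat Q(a)=\frac1m\sum_{i=1}^m Y_{a,i},\qquad Z=\max_{a\ne p}\hat Q(a),\qquad \hat\phi(\ell)=\frac1m\sum_{i=1}^m(\ell\vee Y_{p,i}), \tag{1}$$
and set
$$I(h)=\max\{\ell\in\{1,\dots,n\}:\hat\phi(\ell)\le Z\}. \tag{2}$$

The *greedy action* $\hat a$ maximizes $\hat Q$ over $A(h)$, with ties broken in a fixed order.

This is a finite sampling procedure, so all the laws depend measurably on $h$. Run literally, it takes time exponential in $T$. Section 4.1 draws from the same laws efficiently.

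### 3.2. Approximate optimality equations

For nonterminal $h$, define the deterministic quantities
$$Q(h,a)=E[Y(h,a)],\qquad W(h)=E[I(h)\vee Y(h,p)],$$
where $I(h)$ and $Y(h,p)$ are drawn independently. For terminal $h$, let $W(h)=F(h)$.

**Proposition 1.** *Let $h$ be nonterminal, let $a\in A(h)$, and let $h'$ be the random next history after playing $a$. Then*
$$Q(h,a)=E[W(h')], \tag{3}$$
*and*
$$Q(h,a)-\mathbf 1\{a\ne p\}-\frac1{T+1}\ \le\ W(h)\ \le\ E[Q(h,\hat a)]+\frac1{T+1}. \tag{4}$$

Thus $W$ nearly solves the Bellman equation, and the rounding error is charged only to moves. The proof is in Section 7.1.

## 4. Algorithm

### 4.1. Subroutine for sampling the index

The subroutine takes a history $h$ at time $t\ge1$ and a level $j\in\{0,\dots,n\}$. All calls use fresh randomness.

> **Subroutine** $\mathrm{Index}(h,j)$ (for drawing $j\vee I(h)$)
>
> 1. If $h$ is terminal, return $j\vee F(h)$. Otherwise, if $j=n$ or $k(h)=0$, return $j$.
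> 2. For each $a\in A(h)$ and $i=1,\dots,m$, simulate a rollout of $(h,a)$. At each of its histories $u$, call $\mathrm{Index}(u,j+1)$ if $a=p$, and $\mathrm{Index}(u,0)$ if $a\neq p$. Let $Y_{a,i}$ be the largest output.
> 3. With $Z$ and $\hat\phi$ as in (1), return the largest $\ell\in\{j+1,\dots,n\}$ such that $\hat\phi(\ell)\le Z$. If there is none, return $j$.

### 4.2. Main algorithms

Given $\epsilon\in(0,1)$, from now on let
$$n=\left\lceil\frac{2(K+4)}{\alpha\epsilon}\right\rceil .$$
In particular, $n\ge11$ and $D\ge22$. The first step of the policy serves only to find the scale of the rewards.

> **Algorithm** $\mathcal P$ (for making decisions)
>
> 1. Before the first decision, simulate $n$ independent state trajectories. Let $G$ be the largest total reward of any feasible action sequence on any of them. Use the payoff $F=n\min\{R^+/G,1\}$, or $F=0$ if $G=0$.
> 2. At each history $h$ actually encountered, draw $m$ scores for each $a\in A(h)$, using $\mathrm{Index}(u,0)$ for the index at each rollout history $u$. Play the greedy action $\hat a$.

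> **Algorithm** $\mathcal V$ (for estimating $\mathrm{OPT}$)
>
> Simulate $N=\lceil n^2\log(2/\delta)\rceil$ independent runs of $\mathcal P$, each with its own step 1. Return the average total reward.

### 4.3. Main results: performance and complexity

**Theorem 1.** *Under Assumptions 1–3, for all $\epsilon,\delta\in(0,1)$, the output $X$ of $\mathcal V$ satisfies*
$$P\big(|X-\mathrm{OPT}|>\epsilon\,\mathrm{OPT}\big)\le\delta .$$
*The algorithm makes at most $(2nMT)^{6Kn}(1+\log(1/\delta))$ simulator calls, and its runtime is at most $C$ times this bound.*

**Theorem 2.** *Under Assumptions 1–3, for all $\epsilon\in(0,1)$, $\mathcal P$ is a feasible randomized policy with expected reward at least $(1-\epsilon/2)\,\mathrm{OPT}$. Each decision takes at most $(2nMT)^{5Kn}$ simulator calls, and time at most $C$ times this bound.*

For comparison, let $U_0(z)=z$ and $U_{k+1}(z)=10^{6U_k(z)}$. CG write this tower as ${}^kU(10^6,z)$. With $z=1/(\alpha\epsilon)$, the sample bounds for their Theorems 1 and 2, as derived in the proofs of their Lemmas 5 and 7, are
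$$\big(10TM^2(1+\log(1/\delta))\big)^{U_K(z)}\qquad\text{and}\qquad 2(100TM)^{U_{K+1}(2(K+1)z)}. \tag{5}$$
Their time bounds are $C$ times these.

**Corollary 1.** *For all parameter values, the bounds of Theorems 1 and 2 are at most the respective bounds in (5). Hence both main theorems of CG follow.*

The arithmetic is in Section 7.3.

## 5. Analysis

The three lemmas below are proved in Section 7.2.

### 5.1. Analysis of the subroutine

**Lemma 1.** *The output of $\mathrm{Index}(h,j)$ has exactly the law of $j\vee I(h)$. Every chain of nested calls to the subroutine has length at most $Kn+1$.*

The reason is that raising the default scores to at least $j+1$ does not affect the test in (2) at any level above $j$.

### 5.2. Performance guarantee of $\mathcal P$

**Lemma 2.** *The expected reward of $\mathcal P$ is at least $\mathrm{OPT}-(K+4)\mathcal L/n$.*

This comes from summing (4) over time.

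### 5.3. Computational and sampling complexity of $\mathcal P$

**Lemma 3.** *Each decision of $\mathcal P$, including step 1 for the first decision, takes at most $D^{5Kn}$ operations.*

This is a count of the nodes in a tree whose depth is given by Lemma 1.

### 5.4. Proof of the main results

**Proof of Theorem 2.** The policy always chooses from $A(h)$ and uses only the current history and fresh simulations, so it is feasible. Our choice of $n$ gives $(K+4)\mathcal L/n\le\epsilon\,\mathrm{OPT}/2$. Apply Lemmas 2 and 3. Q.E.D.

**Proof of Theorem 1.** If $\mathrm{OPT}=0$, then $X=0$ almost surely. Otherwise we use the inequality of Hoeffding (1963): an average of $N$ i.i.d. variables in $[0,\mathcal L]$ differs from its mean by more than $s$ with probability at most $2e^{-2Ns^2/\mathcal L^2}$. Theorem 2 gives $|E[X]-\mathrm{OPT}|\le\epsilon\,\mathrm{OPT}/2$. Taking $s=\epsilon\,\mathrm{OPT}/2$ bounds the failure probability by $2e^{-N\alpha^2\epsilon^2/2}\le\delta$.

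By Lemma 3, one run costs at most $(T+1)D^{5Kn}+3T+1\le3TD^{5Kn}$ operations. Since $N\le n^2(1+\log(1/\delta))$ and $3Tn^2\le D^2\le D^{Kn}$, the stated bound follows. Q.E.D.

## 6. Conclusion

Limited-move problems are approximable because a rounded index loses accuracy only when a move is made, and because each level of that index depends only on higher levels or smaller budgets. We have not optimized the constants, and the bounds remain far too large for practical use. Our argument leaves open whether, for fixed $K$, the cost can be polynomial in $T$ and $1/\epsilon$ jointly.

## 7. Technical appendix

### 7.1. Proof of Proposition 1

Condition on the first history $h'$ of a rollout of $(h,a)$. If $h'$ is terminal, the score is $F(h')$. Otherwise the rest of the rollout is a rollout of $(h',p)$, so the score is the maximum of independent draws of $I(h')$ and $Y(h',p)$. In both cases its conditional mean is $W(h')$. This proves (3).

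Write $I=I(h)$. We claim that for every outcome of the samples in (1),
$$\hat Q(a)-\mathbf 1\{a\ne p\}\ \le\ \hat\phi(I)\ \le\ \hat Q(\hat a). \tag{6}$$

- *Upper bound.* If $I=0$, then $\hat\phi(I)=\hat Q(p)$. If $I\ge1$, then $\hat\phi(I)\le Z$. Both $\hat Q(p)$ and $Z$ are at most $\hat Q(\hat a)$.
- *Lower bound for $a=p$.* We have $\hat\phi(I)\ge\hat\phi(0)=\hat Q(p)$.
- *Lower bound for $a\ne p$.* We have $\hat\phi(I+1)>Z$. This holds by maximality if $I<n$, and because $\hat\phi(n+1)=n+1$ if $I=n$. Hence $\hat\phi(I)\ge\hat\phi(I+1)-1>\hat Q(a)-1$.

Now let $\phi(\ell)=E[\ell\vee Y(h,p)]$, so that $W(h)=E[\phi(I)]$. Let $\Delta$ be the largest of the deviations
$$|\hat Q(b)-Q(h,b)|\quad(b\in A(h)\setminus\{p\}),\qquad|\hat\phi(\ell)-\phi(\ell)|\quad(\ell=0,\dots,n).$$
The case $\ell=0$ covers $|\hat Q(p)-Q(h,p)|$. There are at most $M+n+1\le2nM$ deviations. Each is the error of a mean of $m$ i.i.d. variables in $[0,n]$, so its second moment is at most $n^2/(4m)$. Therefore
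$$(E\Delta)^2\le E[\Delta^2]\le\frac{2nM\cdot n^2}{4m}\le\frac1{16T^2},$$
and $2E\Delta\le1/(2T)\le1/(T+1)$. By (6),
$$Q(h,a)-\mathbf 1\{a\ne p\}-2\Delta\ \le\ \phi(I)\ \le\ Q(h,\hat a)+2\Delta .$$
Taking expectations gives (4). Q.E.D.

### 7.2. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** We use backward induction on the time of $h$, for all $j$ at once. Step 1 is correct because $I(h)\le n$, and because $I(h)=0$ at a nonterminal history with no available move.

In step 2, the induction hypothesis shows that the array $(Y_{a,i})$ has the law of the array in Definition 1 with each $Y_{p,i}$ replaced by $(j+1)\vee Y_{p,i}$. This replacement changes neither $Z$ nor $\hat\phi(\ell)$ for any $\ell\ge j+1$. By (2), step 3 returns a draw of $j\vee I(h)$.

For the depth, assign to a call the integer $k(h)n-j$. If the call reaches step 2, this integer lies in $\{1,\dots,Kn\}$. It is strictly smaller for every subcall: a default rollout keeps $k$ and raises $j$, while a move gives $(k(h)-1)n<k(h)n-j$. So a chain contains at most $Kn$ calls that reach step 2, followed by one that does not. Q.E.D.

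**Proof of Lemma 2.** First condition on $G$, which fixes $F$. Let a feasible policy generate histories $h_0,\dots,h_{T+1}$ and actions $a_0,\dots,a_T$. Since $W(h_{T+1})=F(h_{T+1})$, telescoping with (3) gives
$$E[F(h_{T+1})]-W(h_0)=\sum_{t=0}^TE\big[Q(h_t,a_t)-W(h_t)\big].$$
Every feasible policy makes at most $K+1$ moves, so the left inequality in (4) bounds this sum above by $K+2$. For $\mathcal P$, Lemma 1 shows that $a_t$, given $h_t$, has the law of $\hat a$. The right inequality in (4) then bounds the sum below by $-1$. Thus $\mathcal P$ is within $K+3$ of every feasible policy in expected payoff $F$.

It remains to pass from $F$ to $R$. Fix a feasible policy $\pi$, run independently of step 1, and write $R^\pi$ and $R^{\mathcal P}$ for the two total rewards. Almost surely $0\le G\le\mathcal L$ and $R\wedge G=(G/n)F$. Multiplying the last comparison by $G/n$ and averaging over $G$ yields
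$$E[R^{\mathcal P}]\ \ge\ E[R^{\mathcal P}\wedge G]\ \ge\ E[R^\pi\wedge G]-(K+3)\mathcal L/n .$$
The actual state trajectory and the $n$ trajectories of step 1 are i.i.d. If $R^\pi>G$, then the best feasible reward in hindsight is strictly larger on the actual trajectory than on each of the other $n$. By symmetry, this has probability at most $1/(n+1)$. Hence $E[R^\pi\wedge G]\ge E[R^\pi]-\mathcal L/n$. Taking the supremum over $\pi$ finishes the proof. Q.E.D.

**Proof of Lemma 3.** View a decision as the root of a tree whose other nodes are calls to the subroutine. A node has at most $(M+1)(T+1)m\le D^4$ children. By Lemma 1, the tree has at most $2D^{4(Kn+1)}$ nodes.

Apart from the work of its children, an internal node makes at most $D^4$ simulator calls and $D^4$ comparisons to form its scores. It then computes and compares at most $M+n+1\le D$ averages, at a cost of at most $3m$ each. A leaf evaluates at most one total reward and rescales it. As $D\ge22$, each node costs at most $D^5$ operations.

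Step 1 of $\mathcal P$ examines at most $M(MT+1)^K\le D^{K+1}$ action sequences on each of $n$ trajectories. It costs at most $3nTD^{K+1}\le D^{K+3}$ operations. Since $Kn\ge11$, the total is at most
$$2D^{4Kn+9}+D^{K+3}\le D^{4Kn+10}\le D^{5Kn}.$$
Q.E.D.

### 7.3. Proof of Corollary 1

Since $z>1$ and $K\ge1$, we have $n\le2(K+4)z+1\le11Kz$. Using $2n\le10^n$,
$$(2nMT)^{6Kn}\le(10TM)^{6Kn^2}\le(10TM)^{726K^3z^2}.$$
Moreover, $U_1(z)=10^{6z}\ge10^6z^2$ and $U_{k+1}(z)\ge8U_k(z)$. As $(k+1)^3\le8k^3$ for $k\geq 1$, induction gives $U_K(z)\ge10^6K^3z^2$. Hence $(2nMT)^{6Kn}\le(10TM)^{U_K(z)}$. Both comparisons follow, because $U_k(z)$ is at least $1$ and increases in $k$ and $z$. Q.E.D.

## References

AmaniHamedani A, Aouad A, Işık S, Kesselheim T, Saberi A (2026) Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Bank P, El Karoui N (2004) A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability* 32:1030–1067.

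Bank P, Föllmer H (2003) American options, multi-armed bandits, and optimal consumption plans: A unifying view. *Paris-Princeton Lectures on Mathematical Finance 2002* (Springer), 1–42.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen Y (2021) *Efficient Algorithms for High-Dimensional Data-Driven Sequential Decision-Making.* PhD thesis, Cornell University.

Chen Y, Goldberg DA (CG) A new approach to high-dimensional online decision-making. Manuscript, Cornell University.

Chen Y, Goldberg DA (2026) Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*, doi:10.1287/stsy.2024.0075.

El Karoui N, Meziou A (2008) Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. *Annals of Probability* 36:647–697.

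Gittins JC (1979) Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41:148–177.

Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

Nguyen HN, Onak K (2008) Constant-time approximation algorithms via local improvements. *Proceedings of FOCS 2008*, 327–336.

Varaiya P, Walrand J, Buyukkoc C (1985) Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control* 30:426–439.

Whittle P (1980) Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42:143–149.

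Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
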